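# A Short Proof of Near-Exponential Stability for Sliced Adaptive-Neuro Quadrotor Control on SE(3) with Confined Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao's Sliced Adaptive-Neuro Mapping (SANM) adds twelve axis-wise estimators to the geometric quadrotor controller. Its main stability result states that the tracking errors decay exponentially to an arbitrarily small ball. We give a short proof under the hypotheses used in the original argument: the closed loop is well defined, the estimates stay in fixed compact sets, and the commanded acceleration and the approximation and actuator residuals are bounded. One reshaped attitude energy and two scalar differential inequalities replace the composite matrix analysis. For small residuals and fast adaptation, the estimate holds for every initial position and velocity error and on each compact part of the almost global attitude domain, with no condition linking position and attitude gains. The radius tends to zero with the residuals and the inverse adaptation rates, while the overshoot and decay rate stay fixed. Two examples show that neither the confinement of the estimates nor the adaptation term in the radius can be omitted.

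## I. Introduction

Stability proofs for adaptive quadrotor control must handle the curved attitude space, the estimation errors, and the effect of attitude errors on position. For the SANM controller, Gao [1] states Near-Exponential Stability (NES) of the attitude errors on an almost global domain, and of all tracking errors on a local one. Existing proofs of such results fall into two groups: composite arguments and cascade arguments.

Composite arguments [1], [3]–[5] add a position and an attitude Lyapunov function, then dominate the coupling by conditions on the gains. In [1], this takes several pairs of bounding matrices, the Schur complement of a $5\times5$ matrix, and a comparison lemma valid only outside a ball. The solution is also supposed to remain in the domain of analysis. The companion paper [2] treats the attitude loop with projected weights, on a smaller set of initial conditions.

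Cascade arguments settle the attitude loop first and treat its error as an input to the position loop. Lopez [6] gives a concise proof of this kind for a different, non-adaptive attitude controller. For SANM there is an obstacle in the first step. The coefficient of the cross term in the attitude Lyapunov function is fixed by the update laws, so it cannot be shrunk to fit the initial condition.

We remove this obstacle by reshaping the attitude potential. Our contributions are as follows.

***(1)*** A self-contained proof of the propositions of [1], under its standing hypotheses (A1–A3 below). It uses one elementary lemma and two scalar differential inequalities.

***(2)*** Stronger conclusions from the same proof, for small residuals and fast adaptation:

- ***One gain condition.*** Only $c<k_\Omega$ is needed, which is among the conditions of [1].
- ***Larger domain.*** Initial position and velocity errors are arbitrary, and attitude errors may exceed $90^\circ$.
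- ***Invariance.*** We prove that the tracking errors stay in the domain of analysis.

***(3)*** Two examples that delimit the theorem. Contrary to the limiting step in [1], small residuals alone do not make the ball small. Also, the update laws printed in [1] do not by themselves keep the estimates bounded. Boundedness must be assumed, as the proof in [1] does, or enforced by projection.

Most of our tools are known. The attitude errors and the cross term are those of [3]. Adding a multiple of the potential to cancel a mixed term appears in [7]. Bounding the estimation energy by the inverse adaptation rate is standard [8]; see [9] for fast adaptation on $\mathbf{SO}(3)$. The cascade step is closest to [6]. The ingredient we have not seen elsewhere is the square-root term in (16).

Section II fixes the model. Section III gives the controller and the propositions, and Section IV concludes. The Appendix contains the proofs and examples.

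## II. Problem Formulation

### A. Quadrotor Dynamics with Disturbances

Write $a^{[j]}$ for the $j$th entry of a vector $a$, and let $[a]_\times b=a\times b$. For constant mass $m$ and inertia $J=\mathrm{diag}(J_1,J_2,J_3)$, the model is

$$
\begin{aligned}
\dot x&=v, & \dot v&=-\tfrac{f}{m}R\vec e_3+g\vec e_3+\phi_x,\\
\dot R&=R[\Omega]_\times, & \dot\Omega&=J^{-1}M-\Gamma+\phi_R .
\end{aligned}\tag{1}
$$

In ***Scenario 1*** ($J$ known), $\Gamma=J^{-1}(\Omega\times J\Omega)$. In ***Scenario 2*** ($J$ unknown), $\Gamma=0$ and the gyroscopic term is counted in the disturbance $\phi_R$.

A commanded wrench $(F_d,M_d)$ produces $f=-F_d\cdot R\vec e_3+\Delta_f$ and $M=M_d+\Delta_M$, where $\Delta_f$ and $\Delta_M$ are actuator errors.

### B. Tracking Errors on SE(3)

Let $x_d(t)$ and $\vec b_{1d}(t)$ be the desired position and heading. The commanded attitude $R_c\in\mathbf{SO}(3)$ has third column $-F_d/\|F_d\|$ and second column along $R_c\vec e_3\times\vec b_{1d}$. With $[\Omega_c]_\times=R_c^\top\dot R_c$, define

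$$
\begin{aligned}
e_x&=x-x_d, & [e_R]_\times&=\tfrac12(R_c^\top R-R^\top R_c),\\
e_v&=v-\dot x_d, & e_\Omega&=\Omega-R^\top R_c\Omega_c,
\end{aligned}\tag{2}
$$

and $\Psi=\frac12\mathrm{tr}(I-R_c^\top R)\in[0,2]$. We collect the errors as

$$
\mathcal E_j=(e_x^{[j]},e_v^{[j]})^\top,\qquad z_R=(e_R,e_\Omega),\qquad z=(e_x,e_v,e_R,e_\Omega).
$$

## III. The SANM Controller and Its Stability

### A. Wrench Controller

For positive gains $k_{pj},k_{dj},k_R,k_\Omega$, the controller of [1] is

$$
F_d^{[j]}=\bar m_j\big(-k_{pj}e_x-k_{dj}e_v+\ddot x_d-g\vec e_3-\bar\phi_x\big)^{[j]},\tag{3}
$$

$$
M_d^{[j]}=\bar J_j\big(-k_Re_R-k_\Omega e_\Omega-[\Omega]_\times R^\top R_c\Omega_c+R^\top R_c\dot\Omega_c+\Gamma-\bar\phi_R\big)^{[j]}.\tag{4}
$$

For $\circ\in\{x,R\}$, the disturbance estimate is $\bar\phi_\circ^{[j]}=\bar W_{\circ j}\cdot\hbar_{\circ j}$. Here $\hbar_{xj}$ and $\hbar_{Rj}$ are vectors of Gaussian functions of $\mathcal E_j$ and of $(e_R^{[j]},e_\Omega^{[j]})$, respectively. Constant ideal weights $W^*_{\circ j}$ leave the approximation error $\varpi_\circ^{[j]}=\phi_\circ^{[j]}-W^*_{\circ j}\cdot\hbar_{\circ j}$.

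### B. Adaptive Slices

Let $B=(0,1)^\top$. Given $Q_j\succ0$, let $P_j\succ0$ solve

$$
\Lambda_j^\top P_j+P_j\Lambda_j=-Q_j,\qquad \Lambda_j=\begin{bmatrix}0&1\\-k_{pj}&-k_{dj}\end{bmatrix}.
$$

Adaptation is driven by $s_x^{[j]}=\mathcal E_j^\top P_jB$ and $s_R=e_\Omega+c\,e_R$. **Throughout, $0<c<k_\Omega$.** The twelve slices are listed below, with $j=1,2,3$.

| Parameter $\theta$ | Estimate $\bar\theta$ | Regressor $y$ | Signal $s$ | Rate $\gamma$ |
|---|---|---|---|---|
| $1/m$ | $1/\bar m_j$ | $F_d^{[j]}$ | $s_x^{[j]}$ | $1/\eta_m$ |
| $W^*_{xj}$ | $\bar W_{xj}$ | $\hbar_{xj}$ | $s_x^{[j]}$ | $\gamma_{xj}$ |
| $1/J_j$ | $1/\bar J_j$ | $M_d^{[j]}$ | $s_R^{[j]}$ | $1/\eta_J$ |
| $W^*_{Rj}$ | $\bar W_{Rj}$ | $\hbar_{Rj}$ | $s_R^{[j]}$ | $\gamma_{Rj}$ |

With $\tilde\theta=\theta-\bar\theta$, we allow every update of the form

$$
\dot{\bar\theta}=\gamma\,(sy+n),\qquad \tilde\theta\cdot n\ge0.\tag{5}
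$$

This includes the laws (15), (16), (21) and (22) of [1]. Their weight updates have $n=0$. Their mass update has $n=0$ unless $sy\le0$ and $\bar m_j\ge m_{\max}\ge m$. In that case $\tilde\theta\ge0$ and $n=\mathfrak s_m-sy\ge0$, where $\mathfrak s_m\ge0$ is the pull-back factor. The inertia update is analogous.

We use three hypotheses, all of which are used in [1].

**A1 (Well-defined loop).** We consider a solution on $[0,T)$, $T\le\infty$, along which $R_c$ is defined. The state, the estimates, $R_c$ and $\Omega_c$ are locally absolutely continuous, and the equations hold almost everywhere. This is implicit in [1], with $T=\infty$.

**A2 (Confined estimates).** Each $\bar\theta$ stays in a fixed compact set that contains $\theta$. We denote its diameter by $D$. Moreover, $0<\bar m_j\le m_{\max}$ and $\|\ddot x_d-g\vec e_3-\bar\phi_x\|\le\varepsilon_c$. In [1], see Eq. (20), the domain (29), the hypothesis of Lemma 1, and the proof of Proposition 2.

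**A3 (Bounded residuals).** The residuals

$$
d_x=\varpi_x-\tfrac{\Delta_f}{m}R\vec e_3,\qquad d_R=\varpi_R+J^{-1}\Delta_M\tag{6}
$$

satisfy $\|d_\circ\|\le\delta_\circ$.

The radius of the limiting ball will be measured by

$$
\nu_\circ^2=\delta_\circ^2+\sum\frac{D^2}{2\gamma},\qquad \nu^2=\nu_x^2+\nu_R^2,\tag{7}
$$

where the sum runs over the six slices of loop $\circ$.

***Remark 1 (Enforcing confinement).*** Projection [10], which can be made smooth [11], guarantees confinement. Take a closed ball containing $\bar\theta(0)$, with $\theta$ in its interior. For reciprocal masses and inertias, take an interval in $(0,\infty)$. Let $u$ be the outward radial unit vector at $\bar\theta$. Let $\chi\ge0$ be smooth, zero on a smaller concentric ball containing $\theta$, and equal to one near the outer boundary. Put

$$
n=-\chi(\bar\theta)\sqrt{1+\|sy\|^2}\;u .
$$

Where $\chi\neq0$ we have $\tilde\theta\cdot u\le0$, so (5) holds. Near the boundary $u\cdot\dot{\bar\theta}<0$, so the ball is invariant. Since Gaussians are bounded, A2 then holds whenever $\ddot x_d$ is bounded.

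### C. Propositions

Define the attitude energy

$$
H=\tfrac12\|e_\Omega\|^2+k_R\Psi .
$$

Assume A1–A3, in either scenario, and fix $0<H_0<2k_R$. The constants below depend only on $H_0$, the feedback gains, $c$, $Q_j$, $m_{\max}/m$ and $\varepsilon_c$. They do not depend on the residuals or the adaptation rates.

The first proposition shows that the networks need to be accurate only on a compact set.

***Proposition 0 (Compact network inputs).*** *There is $\nu_*>0$, and for each $r_0>0$ a radius $r_c$, such that $H(0)\le H_0$, $\|z(0)\|\le r_0$ and $\nu\le\nu_*$ imply $\|z(t)\|<r_c$ on $[0,T)$. This holds even if A3 is known only at times when $\|z\|\le r_c$.*

***Definition 1 (NES, after [1]).*** An error $z$ is *near-exponentially stable* on a set of initial errors if there are $\alpha,\beta>0$ such that, for every $\epsilon>0$,

$$
\|z(t)\|\le\alpha\|z(0)\|e^{-\beta t}+\epsilon\qquad(0\le t<T)\tag{8}
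$$

holds for all those initial errors once the residuals and the inverse adaptation rates are small enough.

The definition in [1] does not say what is tuned as $\epsilon\to0$. The constants in its Lemma 1 stay bounded only if the estimation energy is $O(\epsilon^2)$, and its Remark 2 reduces them by raising the rates. Example 1 shows that reducing the residuals alone cannot suffice.

The almost global domain $\mathcal D_{R0}$ of [1] is $\{H<2k_R,\ \Psi>0\}$. It is covered by the sets $\{H\le H_0\}$.

***Proposition 1 (Almost global NES of the rotational errors).*** *There are $\alpha,\beta,K,\nu_*>0$, depending only on $H_0,k_R,k_\Omega,c$, such that $H(0)\le H_0$ and $\nu_R\le\nu_*$ imply*

$$
\|z_R(t)\|\le\alpha\|z_R(0)\|e^{-\beta t}+K\nu_R\qquad(0\le t<T).\tag{9}
$$

*Only the rotational parts of A1–A3 are needed, and $R_c$ may be any attitude command.*

The local domain $\mathcal D_0$ of [1] lies in $\{H<k_R\}$. The single choice $H_0=k_R$ in the next result therefore covers all of it.

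***Proposition 2 (NES of the complete dynamics).*** *There are $\alpha,\beta,K,\nu_*>0$ such that $H(0)\le H_0$ and $\nu\le\nu_*$ imply, for arbitrary $e_x(0)$ and $e_v(0)$,*

$$
\|z(t)\|\le\alpha\|z(0)\|e^{-\beta t}+K\nu\qquad(0\le t<T).\tag{10}
$$

*In particular, (8) holds whenever $\nu\le\min\{\nu_*,\epsilon/K\}$.*

In both propositions the estimation errors satisfy $\|\tilde\theta\|\le D$. This follows from A2, and holds by construction under Remark 1.

***Remark 2 (Arbitrary residuals and rates).*** The analysis in [1] supposes that $\Psi\le\psi<2$ and $\|z\|\le r$ along the whole solution. Under that supposition, (9) and (10) hold with no smallness condition on $\nu$, with constants depending on $\psi$ and $r$ in place of $H_0$. If also $T=\infty$, then for any fixed rates

$$
\limsup_{t\to\infty}\frac1t\int_0^t\|z\|^2\,d\tau=O(\delta_x^2+\delta_R^2).
$$

The proofs are in the Appendix.

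## IV. Conclusion

For a well-defined SANM loop with confined estimates, near-exponential stability follows from one reshaped attitude energy and Gronwall's inequality. The radius is controlled by the residuals together with the inverse adaptation rates. As in [1], we have assumed that $R_c$ remains defined and sufficiently smooth. Finding conditions on the reference that guarantee this under fast adaptation is a separate problem.

## Appendix

The letter $C$ denotes positive constants that may change from line to line. They depend only on the data allowed in the statement being proved.

### A. Error Dynamics

Let $w_\circ^{[j]}$ be the sum of $\tilde\theta\cdot y$ over the two slices on axis $j$ of loop $\circ$. Substitute (3) and (4) into (1), writing $1/m=1/\bar m_j+\tilde\theta$ and likewise for $1/J_j$. This gives

$$
\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+w_R+d_R,\tag{11}
$$

$$
\dot{\mathcal E}_j=\Lambda_j\mathcal E_j+B\,(w_x+d_x-F_\perp/m)^{[j]},\tag{12}
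$$

where $F_\perp$ is the component of $F_d$ orthogonal to $R\vec e_3$. Its length is at most the distance from $F_d=-\|F_d\|R_c\vec e_3$ to $-\|F_d\|R\vec e_3$. The squared Frobenius norm of $R-R_c$ is $4\Psi$, so

$$
\|F_\perp\|^2\le4\Psi\|F_d\|^2.\tag{13}
$$

We also need three kinematic facts:

$$
\|e_R\|^2=\Psi(2-\Psi),\qquad \dot\Psi=e_R\cdot e_\Omega,\qquad \dot e_R\cdot e_\Omega\le\big(1-\tfrac\Psi2\big)\|e_\Omega\|^2.\tag{14}
$$

To check them, let $(q_0,q)$ be a unit quaternion for $R_c^\top R$, whose body angular velocity is $e_\Omega$. Then

$$
\Psi=2\|q\|^2,\quad e_R=2q_0q,\quad 2\dot q_0=-q\cdot e_\Omega,\quad 2\dot q=q_0e_\Omega+q\times e_\Omega .
$$

The two identities follow at once. The inequality follows from $\dot e_R\cdot e_\Omega=q_0^2\|e_\Omega\|^2-(q\cdot e_\Omega)^2$ and $q_0^2=1-\Psi/2$.

### B. Lyapunov Candidates

*1) Estimation errors.* Let $N_\circ=\sum\|\tilde\theta\|^2/(2\gamma)$, summed over the slices of loop $\circ$. By (5) and A2,

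$$
\dot N_\circ\le-s_\circ\cdot w_\circ,\qquad N_\circ+\delta_\circ^2\le\nu_\circ^2.\tag{15}
$$

*2) State errors.* Let $U_x=\frac12\sum_j\mathcal E_j^\top P_j\mathcal E_j$ and

$$
U_R=H+c\,e_R\cdot e_\Omega+c\int_0^\Psi\big(k_\Omega+\sqrt{2k_Rp}\,\big)\,dp.\tag{16}
$$

On the set $\{\Psi=2\}$ we have $e_R=0$, so the minimum of $U_R$ there is

$$
U_*=2k_R+c\int_0^2\big(k_\Omega+\sqrt{2k_Rp}\,\big)\,dp.
$$

The square-root term is large enough to put all of $\{H<2k_R\}$ below this barrier, and small enough to preserve dissipation.

***Lemma 1.*** *There is $\kappa>0$, depending only on $k_R,k_\Omega,c$, such that:*

*(i) $U_R\ge\frac12\|s_R\|^2+k_R\Psi$;*

*(ii) if $H\le2k_R$, then $U_R\le U_*-(2k_R-H)$;*

*(iii) $\dot U_R\le-\kappa\|z_R\|^2+s_R\cdot(w_R+d_R)$.*

***Proof.*** (i) The first two terms of (16) equal $\frac12\|s_R\|^2+k_R\Psi-\frac{c^2}2\|e_R\|^2$. The last term is at least $ck_\Omega\Psi\ge c^2\Psi\ge\frac{c^2}2\|e_R\|^2$.

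(ii) Here $\|e_\Omega\|^2\le2k_R(2-\Psi)$, so (14) gives

$$
e_R\cdot e_\Omega\le(2-\Psi)\sqrt{2k_R\Psi}\le\int_\Psi^2\sqrt{2k_Rp}\,dp .
$$

Insert this into (16).

(iii) By (11) and (14),

$$
\dot U_R=-ck_R\|e_R\|^2-k_\Omega\|e_\Omega\|^2+c\,\dot e_R\cdot e_\Omega+c\sqrt{2k_R\Psi}\,e_R\cdot e_\Omega+s_R\cdot(w_R+d_R).
$$

Put $k=(c+k_\Omega)/2$, so that $c<k<k_\Omega$. By (14) and Young's inequality,

$$
c\,\dot e_R\cdot e_\Omega\le k\big(1-\tfrac\Psi2\big)\|e_\Omega\|^2,\qquad
c\sqrt{2k_R\Psi}\,e_R\cdot e_\Omega\le k\tfrac\Psi2\|e_\Omega\|^2+\tfrac{c^2k_R}{k}\|e_R\|^2 .
$$

The terms containing $\Psi$ cancel when these are added. Take $\kappa=\min\{k_\Omega-k,\ ck_R(1-c/k)\}$. ∎

### C. Stability Proof

Put $V_\circ=U_\circ+N_\circ$.

*1) Proof of Proposition 1.* Let $2\sigma=2k_R-H_0$, and let $S$ be the set of pairs $(R_c^\top R,e_\Omega)$ with $U_R\le U_*-\sigma$. By (i), $S$ is compact. It misses $\{\Psi=2\}$, so $\Psi\le\psi$ on $S$ for some $\psi<2$.

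By (14), $\Psi\le\|e_R\|^2/(2-\psi)$ on $S$, and hence $U_R\le C\|z_R\|^2$ there. Conversely, (i) gives $\|z_R\|^2+\Psi\le CU_R$ everywhere.

By (ii), $U_R(0)\le U_*-2\sigma$. While the solution stays in $S$, (iii), (15) and Young's inequality give, for a constant $\lambda>0$,

$$
\dot V_R\le-\kappa\|z_R\|^2+s_R\cdot d_R\le-\lambda U_R+C\delta_R^2\le-\lambda V_R+C\nu_R^2.\tag{17}
$$

Integrating and using $N_R(0)\le\nu_R^2$, we obtain

$$
U_R(t)\le U_R(0)e^{-\lambda t}+C\nu_R^2.\tag{18}
$$

Choose $\nu_*$ so that the last term is at most $\sigma/2$. Then $U_R$ cannot reach the level $U_*-\sigma$, so (18) holds on all of $[0,T)$. Taking square roots gives (9). ∎

*2) Proof of Propositions 2 and 0.* By (3) and A2, $\|F_d/m\|^2\le C(1+U_x)$. Hence (12), (15), (13) and Young's inequality give, for a constant $0<\mu\le\lambda/2$,

$$
\begin{aligned}
\dot V_x&\le-\tfrac12\sum_j\mathcal E_j^\top Q_j\mathcal E_j+s_x\cdot(d_x-F_\perp/m)\\
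&\le-2\mu U_x+C\Psi(1+U_x)+C\delta_x^2 .
\end{aligned}\tag{19}
$$

By (18), $\Psi\le C(\rho e^{-\lambda t}+\nu^2)$, where $\rho=U_R(0)\le U_*$. Decrease $\nu_*$ so that the resulting term $C\nu^2U_x$ in (19) is at most $\mu U_x$. Since $V_x-\nu^2\le U_x\le V_x$,

$$
\dot V_x\le(-\mu+Ce^{-\lambda t})V_x+C\rho e^{-\lambda t}+C\nu^2.\tag{20}
$$

The function $e^{-\lambda t}$ is integrable, so the integrating factor from time $\tau$ to time $t$ is at most $Ce^{-\mu(t-\tau)}$. Gronwall's inequality yields

$$
U_x(t)\le V_x(t)\le C\big(U_x(0)+\rho\big)e^{-\mu t}+C\nu^2 .
$$

Adding (18) gives $\|z(t)\|^2\le C\|z(0)\|^2e^{-\mu t}+C\nu^2$. This proves (10), with $\beta=\mu/2$.

For Proposition 0, take $\alpha\ge1$ and $r_c=\alpha r_0+K\nu_*+1$. Suppose $\|z\|$ first reaches $r_c$ at time $t_1$. Then A3 holds on $[0,t_1)$, so (10) gives $\|z\|\le r_c-1$ there. This contradicts continuity. ∎

*3) Proof of Remark 2.* Smallness of $\nu$ was used only to keep $\Psi\le\psi$ and to absorb $C\nu^2U_x$. The first bound is now assumed. Also $1+U_x\le C$, so (19) gives (20) directly, without the term $Ce^{-\lambda t}V_x$.

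For the time average, integrate (17) and (19):

$$
\lambda\int_0^tU_R\le V_R(0)+C\delta_R^2t,\qquad 2\mu\int_0^tU_x\le V_x(0)+C\int_0^tU_R+C\delta_x^2t .
$$

Divide by $t$ and let $t\to\infty$. ∎

### D. Limits of the Statement

These examples are not used in the proofs. Both use the update laws printed in [1] and start in $\mathcal D_0$. In both, $x_d=0$, the actuator errors vanish, and the ideal and initial weights are zero. The true and initially estimated masses and inertias lie strictly below their caps. Related failures of gradient adaptation are classical [12], [13].

***Example 1 (Zero residuals do not give a small ball).*** Fix the networks and the rates. Take no disturbances, $\vec b_{1d}=\vec e_1$ and $\bar m_3(0)\ne m$. Start at rest at $x=0$ with a small yaw angle $\vartheta>0$.

For a short time, $R_c=I$ and only the yaw and the altitude move. The altitude equations do not involve $\vartheta$, and

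$$
\dot e_v^{[3]}(0)=g\big(1-\bar m_3(0)/m\big)\ne0 .
$$

Thus $\|z(t_0)\|\ge\epsilon_0$ for some $t_0,\epsilon_0>0$ independent of $\vartheta$. But $\|z(0)\|=\sin\vartheta\to0$ as $\vartheta\to0$. Whatever $\alpha$ and $\beta$ are, (8) forces $\epsilon\ge\epsilon_0$, although $\delta_x=\delta_R=0$.

***Example 2 (The printed laws do not imply A2).*** Let the vehicle hover at $x=0$ with $\phi_x=0$ and with exact initial mass and inertia estimates. Give each network one neuron centered at the origin. For small $a>0$, prescribe the heading angle $\vartheta_d=a\sin t$ and the yaw error $\vartheta=a^2\cos t$. We compute the estimates along this motion, and then a disturbance that produces it.

The signal $s=\dot\vartheta+c\sin\vartheta$ changes sign under $t\mapsto t+\pi$, while $\hbar_{R3}$ is unchanged. Hence $\bar W_{R3}=\gamma_{R3}\int_0^ts\,\hbar_{R3}$ is $2\pi$-periodic and $O(a^2)$. By (4),

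$$
\xi:=M_d^{[3]}/\bar J_3=-a\sin t+O(a^2)
$$

is also $2\pi$-periodic. Below the cap, the inertia law integrates to

$$
\bar J_3(t)^{-2}=J_3^{-2}+\frac2{\eta_J}\int_0^ts\,\xi\,d\tau .
$$

The integrand is periodic and $O(a^3)$, with mean $a^3/2+O(a^4)>0$. So for small $a$ the cap is never reached, and $1/\bar J_3\to\infty$.

This motion solves (1) with

$$
\phi_R=\big(\ddot\vartheta_d+\ddot\vartheta-\bar J_3\,\xi/J_3\big)\vec e_3,
$$

which is $O(a)$ uniformly in time. An arbitrarily small residual can therefore make the estimation error $1/J_3-1/\bar J_3$ unbounded.
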